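\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kc}{\mathcal{C}}
\newcommand{\ku}{\mathcal{C}_d^{\Pi_{d-1}}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title[Almost uniform vs.\ uniform marginals]{How far are copulas with almost
uniform $(d-1)$-marginals from copulas with uniform $(d-1)$-marginals?}
\author{Claude}
\date{Autonomous unpublished manuscript}

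\begin{document}

\begin{abstract}
Let $d\ge3$ and suppose that all $(d-1)$-dimensional marginals of a
$d$-dimensional copula are within $\varepsilon$ of the product copula. We ask
how much the copula has to be changed, in the worst case, to make these
marginals exactly uniform. For the uniform metric $d_\infty$ and
$\varepsilon\le24^{1-d}$ the answer is $2^{-d}\varepsilon^{1/(d-1)}$, up to
factors polynomial in $d$. For the conditioning-based metric $D_1$, which is
defined when the first $d-1$ coordinates are independent, the answer is
$\varepsilon^{1/2+o(1)}$ as $\varepsilon\to0$ in every fixed dimension, and has
exact order $\sqrt\varepsilon$ for $d=3$.
\end{abstract}

\maketitle

\section{Introduction}

In the paper \cite{KST}, which continues \cite{NeUb}, Kokol Bukov\v{s}ek, Stopar
and Trutschnig studied the class $\ku$ of $d$-dimensional copulas with uniform
$(d-1)$-marginals. They found its sharp pointwise bounds and showed that its
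radius around the product copula $\Pi_d$ is $2^{-d}$ in the metric $d_\infty$ and
$\frac13$ in the metric $D_1$. Further properties of the class can be found in
\cite{DFT,DuFT}.

Marginals that are estimated or discretized are only approximately uniform, so
we ask whether the definition of $\ku$ is stable. Let
$\omega_{d_\infty}(\varepsilon)$ be the largest possible distance to $\ku$ of a
copula whose $(d-1)$-marginals are within $\varepsilon$ of $\Pi_{d-1}$, both
distances being measured by $d_\infty$. Define $\omega_{D_1}(\varepsilon)$
likewise, for copulas whose first $d-1$ coordinates are independent.
Compactness gives $\omega_{d_\infty}(\varepsilon)\to0$ as $\varepsilon\to0$, but
no rate. The pointwise bounds of \cite{KST} survive the perturbation with an
error of at most $2^d\varepsilon$, which suggests a linear rate. This turns out
to be false for both metrics. For every $d\ge3$ we show that
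$$
\tfrac1{11}\,d^{-3/2}\ \le\
\frac{\omega_{d_\infty}(\varepsilon)}{2^{-d}\,\varepsilon^{1/(d-1)}}\ \le\ 528\,d
\qquad(0<\varepsilon\le24^{1-d})
$$
and that
$$
\tfrac1{460}\sqrt\varepsilon\ \le\ \omega_{D_1}(\varepsilon)\ \le\
C_{d,\beta}\,\varepsilon^\beta\qquad(0<\varepsilon\le1,\ 0<\beta<\tfrac12),
$$
where $\beta=\frac12$ is allowed if $d=3$. For $d_\infty$ we also treat the case
that an arbitrary family of proper marginals is required to be uniform. The
exact order is then $\varepsilon^{1/k}$, where $k\ge2$ is the largest dimension
of a marginal in the family.

The closest earlier work known to us concerns total variation on finite spaces.
Alon, Goldreich and Mansour \cite{AGM} showed that almost $k$-wise independent
bits are close to $k$-wise independent bits, O'Donnell and Zhao \cite{OZ}
sharpened the constants, and Rubinfeld and Xie \cite{RX} treated larger
alphabets. These bounds are linear in $\varepsilon$, with constants depending on
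the alphabet, and rest on mixing the given distribution with correcting
distributions. On a checkerboard of resolution $n$, direct mixing leads to a
$d_\infty$-error of order $n^{-1}+n^{d-1}\varepsilon$, hence only to the exponent
$1/d$. We instead move mass between neighbouring cells. Gladkov, Kolesnikov and
Zimin \cite{GKZ} studied optimal transport with prescribed $k$-marginals, and
their bound for dual solutions in dimension three enters our treatment of
$D_1$. A H\"older estimate for a different correction problem, concerning
martingale couplings, is given in \cite{MW}.

Section 2 fixes the notation and states the one deep result that we quote.
Section 3 contains the theorems and their proofs, first for $d_\infty$ and then
for $D_1$.

\section{Notation and Preliminaries}

We write $[d]=\{1,\ldots,d\}$ and $\bx_S=(x_i)_{i\in S}$. The class of
$d$-dimensional copulas is $\kc_d$. For $A\in\kc_d$ we denote by $\mu_A$ the
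associated probability measure, by $A^S$ the marginal of the coordinates in $S$,
and by $A^{-j}$ the marginal omitting coordinate $j$. The notation
$\mathbf X\sim A$ means that $\mathbf X$ has distribution $\mu_A$. We set
$d_\infty(A,B)=\max|A-B|$ and $\tv(A,B)=\sup_E|\mu_A(E)-\mu_B(E)|$, where $E$
runs through the Borel sets. See \cite{DuSe} for background.

A family $\fS$ of nonempty proper subsets of $[d]$ is called \emph{admissible}
if it contains all singletons and all nonempty subsets of its members, and if
its \emph{rank} $k=\max_{S\in\fS}|S|$ is at least $2$. We put
$$
\delta_\fS(A)=\max_{S\in\fS}d_\infty(A^S,\Pi_{|S|}),\qquad
\kc_d^\fS=\{B\in\kc_d:\ \delta_\fS(B)=0\}.
$$
The family of all nonempty proper subsets has rank $d-1$ and gives
$\kc_d^\fS=\ku$. In this case we write $\delta(A)$ for $\delta_\fS(A)$.

A copula is an \emph{$n$-checkerboard} if it has a density that is constant on
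each cell $\prod_i(\frac{x_i-1}n,\frac{x_i}n]$, $\bx\in[n]^d$. We view this
density as a function on $[n]^d$. Two points of $[n]^d$ are \emph{neighbours} if
their $\ell^1$-distance is $1$. Checkerboards are multilinear on cells, so the
$d_\infty$-distance of two $n$-checkerboards is attained at a grid point.

On $\hat\kc_d=\{A\in\kc_d: A^{-d}=\Pi_{d-1}\}$ the metric $D_1$ of
\cite{Tru,GJT} is given by
$$
D_1(A,B)=\int_{[0,1]^{d-1}}\int_0^1
\big|K_A(\bx,[0,y])-K_B(\bx,[0,y])\big|\,dy\,d\bx,
$$
where $K_A$ is the conditional distribution of the last coordinate given the
others. The inner integral is the Wasserstein distance of the two conditional
distributions, and is attained by the quantile coupling. Hence
\begin{equation}\label{eq:coupling}
D_1(A,B)=\min\big\{\E|Y-Y'|:\ (\mathbf X,Y)\sim A,\ (\mathbf X,Y')\sim B\big\}
\le\tv(A,B).
\end{equation}
Note that $A\in\hat\kc_d$ implies $A^{-j}\in\hat\kc_{d-1}$ for $j<d$.

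On a finite set, $\lambda$ denotes the uniform distribution. For a measure $\nu$
we write $\nu(F)$ for the integral of $F$ and $\nu[F\,|\,\bx_S]$ for conditional
expectation. For the upper bound on $\omega_{D_1}$ with $d\ge4$, and only there,
we need the hypergraph removal lemma of Gowers and of Nagle, R\"odl, Schacht and
Skokan. The following is a special case of \cite[Theorem~1.13]{Tao}.

\begin{theorem}\label{thm:removal}
For every $m\ge2$ and $\zeta>0$ there is $\delta>0$ such that the following
holds for all $n$. If $E_1,\ldots,E_m\subseteq[n]^m$, the set $E_j$ does not
depend on $x_j$, and $\lambda(\bigcap_jE_j)\le\delta$, then there are sets $E_j'$
not depending on $x_j$ with $\bigcap_jE_j'=\emptyset$ and
$\lambda(E_j\setminus E_j')\le\zeta$ for all $j$.
\end{theorem}

\section{Main results}

Throughout, $d\ge3$. The quantities to be estimated are
\begin{align*}
\omega_{d_\infty}(\varepsilon)&:=\sup\Big\{d_\infty\big(A,\ku\big):\
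A\in\kc_d,\ \delta(A)\le\varepsilon\Big\},\\
\omega_{D_1}(\varepsilon)&:=\sup\Big\{D_1\big(A,\ku\big):\ A\in\hat\kc_d,\
\max_{j<d}D_1(A^{-j},\Pi_{d-1})\le\varepsilon\Big\},
\end{align*}
where the distance to a set is the usual infimum. Replacing $\ku$ and $\delta$
in the first line by $\kc_d^\fS$ and $\delta_\fS$ defines
$\omega_\fS(\varepsilon)$.

We begin with $d_\infty$. The first step is to smooth a copula so that
neighbouring cells have comparable mass, without making its marginals worse.

\begin{lemma}\label{lem:smooth}
For every $A\in\kc_d$ and $n\ge1$ there is an $n$-checkerboard copula $A'$ with
the following properties.
\begin{enumerate}
\item[(i)] Its density satisfies $f(\bx')\le2f(\bx)$ for all neighbours
$\bx,\bx'$.
\item[(ii)] For every $\bu\in[0,1]^d$ there is a random vector $\mathbf V$ in
$[0,1]^d$ with $\E V_i=u_i$ and $\E|V_i-u_i|\le5/n$ for all $i$, such that
$(A'-\Pi_d)(\bu)=\E(A-\Pi_d)(\mathbf V)$.
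\item[(iii)] $d_\infty(A,A')\le5d/n$, and $\delta_\fS(A')\le\delta_\fS(A)$ for
every admissible $\fS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi:\mathbb Z\to[n]$ be the $2n$-periodic map with
$\varphi(x)=\varphi(1-x)=x$ for $x\in[n]$. Let $\xi$ be a random integer with
$\PP(\xi=m)=2^{-|m|}/3$, so that $\E|\xi|=\frac43$. For $x,y\in[n]$ put
$$
p(x,y)=\PP(\varphi(x+\xi)=y)
=\tfrac13\sum_{m\in\mathbb Z}\big(2^{-|y-x+2nm|}+2^{-|1-y-x+2nm|}\big).
$$
This matrix is symmetric, hence doubly stochastic, and $p(x,y')\le2p(x,y)$ if
$|y-y'|=1$. Take $\mathbf X\sim A$ and independent copies $\xi_1,\ldots,\xi_d$ of
$\xi$. Given these, choose the $X_i'$ independently and uniformly in
$(\frac{y_i-1}n,\frac{y_i}n]$, where $y_i=\varphi(\lceil nX_i\rceil+\xi_i)$. The
distribution function $A'$ of $\mathbf X'$ is an $n$-checkerboard copula
satisfying (i).

We claim that $g_u(t)=\PP(X_i'\le u\,|\,X_i=t)$ is nonincreasing in $t$. Indeed,
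$g_u(t)=g(\lceil nt\rceil)$ with $g(x)=\E\,w(\varphi(x+\xi))$, $x\in\mathbb Z$,
for a nonincreasing function $w$ on $[n]$. The form of the distribution of $\xi$
gives
$$5g(x)-2g(x-1)-2g(x+1)=w(\varphi(x)).$$
Thus $\Delta(x)=g(x+1)-g(x)$ satisfies $5\Delta(x)\le2\Delta(x-1)+2\Delta(x+1)$
for $0<x<n$. Since $\Delta(0)=\Delta(n)=0$ by symmetry, $\Delta$ cannot have a
positive maximum on $\{0,\ldots,n\}$. This proves the claim.

Consequently $g_{u_i}(t)=\PP(t\le V_i)$ for independent $[0,1]$-valued random
variables $V_i$, and $A'(\bu)=\E\prod_ig_{u_i}(X_i)=\E A(\mathbf V)$. We have
$\E V_i=\PP(X_i'\le u_i)=u_i$, hence $\E\Pi_d(\mathbf V)=\Pi_d(\bu)$. As
$|X_i'-X_i|\le(|\xi_i|+1)/n$,
$$
\E|V_i-u_i|=\PP\big(\one_{\{X_i\le u_i\}}\ne\one_{\{X_i'\le u_i\}}\big)
\le\PP\Big(|X_i-u_i|\le\frac{|\xi_i|+1}n\Big)\le\frac{14}{3n}.
$$
This proves (ii). Property (iii) follows because $A$ is $1$-Lipschitz in each
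variable and because $V_i=1$ whenever $u_i=1$.
\end{proof}

The next lemma is the main step. The correction is a sum of mixed differences
of multiples of the density itself, so it is small wherever the density is
small. It can be seen as a discrete, higher-order relative of the divergence
corrections of Moser \cite{Mos}. The functions $H_S$ in the proof are the
components of the decomposition of Deheuvels \cite{Deh}.

\begin{lemma}\label{lem:correct}
Let $\fS$ be admissible, of rank $k$ and with $N$ members. Let $A'$ be an
$n$-checkerboard copula whose density $f$ satisfies
Lemma~\ref{lem:smooth}\textup{(i)}. If $\delta_\fS(A')\le\varepsilon$ and
\begin{equation}\label{eq:small}
2N(6n)^k\varepsilon\le1,
\end{equation}
then there is $B\in\kc_d^\fS$ with $d_\infty(A',B)\le2(3n)^{-k}$.
\end{lemma}

\begin{proof}
For $S\in\fS$ the marginal density $f_S=\lambda[f\,|\,\bx_S]$ satisfies
$|f_S-1|\le\vartheta:=(2n)^k\varepsilon$, since a cell has $2^{|S|}$ vertices. By
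\eqref{eq:small}, $N\vartheta\le\frac12$.

For $t\in[n-1]$ let $e_t(x)=\one_{\{x\le t\}}-t/n$. These functions have mean
zero on $[n]$, and together with the constants they span all functions on $[n]$.
For $S\in\fS$, $\bt\in[n-1]^S$ and $\emptyset\ne T\subseteq S$ put
$$
H_S(\bt)=\lambda\Big(f\prod_{i\in S}e_{t_i}(x_i)\Big),\qquad
m_{T,S}(\bt)=\lambda\Big[f\prod_{i\in S\setminus T}e_{t_i}(x_i)\,\Big|\,
\bx_T=\bt_T\Big].
$$
In $H_S$ we may replace $f$ by $f-1$, and expanding the product gives
$|H_S|\le2^k\varepsilon$. In $m_{T,S}$ we may replace $f$ by $f_S$, which gives
$|m_{S,S}-1|\le\vartheta$ and $|m_{T,S}|\le\vartheta$ for $T\ne S$. In particular
$m_{S,S}\ne0$, so the triangular system
\begin{equation}\label{eq:system}
\sum_{\emptyset\ne T\subseteq S}E_T(\bt_T)\,m_{T,S}(\bt)=H_S(\bt),
\qquad S\in\fS,\ \bt\in[n-1]^S,
\end{equation}
has a solution $(E_S)_{S\in\fS}$. Set $E_S(\bt)=0$ if some $t_i=n$. The number
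$\eta=\max_S\max|E_S|$ satisfies $\eta\le2^k\varepsilon+N\vartheta\eta$, so
$\eta\le2^{k+1}\varepsilon$.

Extend functions on $[n]^d$ by zero to $\mathbb Z^d$. Let
$\nabla_i\psi(\bx)=n(\psi(\bx)-\psi(\bx'))$, where $\bx'$ arises from $\bx$ by
decreasing $x_i$ by one, and let $\nabla_T=\prod_{i\in T}\nabla_i$. On $[n]^d$
define
$$
g=f-\sum_{T\in\fS}\nabla_T\big(E_T(\bx_T)f(\bx)\big).
$$
Decreasing $r$ coordinates by one multiplies $f$ by at most $2^r$. Hence
$|\nabla_T(E_Tf)|\le(3n)^k\eta f$, and $g\ge0$ by \eqref{eq:small}.

Suppose that $\psi$ vanishes for $x_i=n$. Then the average of $\nabla_i\psi$ over
$x_i$ is $0$, while the averages of $\one_{\{x_i\le t\}}\nabla_i\psi$ and of
$e_t(x_i)\nabla_i\psi$ both equal $\psi|_{x_i=t}$. Applying this for all $i\in T$
gives $\lambda(g)=1$ and
$$
\lambda\Big(\nabla_T(E_Tf)\prod_{i\in S}e_{t_i}(x_i)\Big)=
\begin{cases}E_T(\bt_T)\,m_{T,S}(\bt)&\text{if }T\subseteq S,\\
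0&\text{otherwise.}\end{cases}
$$
By \eqref{eq:system}, $g$ is orthogonal to all products
$\prod_{i\in S}e_{t_i}(x_i)$ with $S\in\fS$. As $\fS$ is admissible, $g$ is the
density of an $n$-checkerboard copula $B\in\kc_d^\fS$. The same summation shows
that, for $\bt\in[n]^d$,
$$
\big|\lambda\big(\one_{\{\bx\le\bt\}}\nabla_T(E_Tf)\big)\big|
\le|E_T(\bt_T)|\,f_T(\bt_T)\le2\eta .
$$
Therefore $d_\infty(A',B)\le2N\eta\le2(3n)^{-k}$.
\end{proof}

For the lower bound we hide a parity constraint in the fine digits of $k$
coordinates, where $d_\infty$ hardly sees it. We then expose it by tests that
involve only one fine digit at a time. That a parity constraint biases the
majority function is noted in \cite[Theorem~10]{BGP}, and we use a similar
effect.

\begin{proposition}\label{prop:lower}
Let $k\ge2$ and let $n$ be a positive multiple of $4$. There is $A\in\kc_{k+1}$
with $A^{-j}=\Pi_k$ for $j\le k$ and $d_\infty(A^{[k]},\Pi_k)\le n^{-k}$, such that
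$$
d_\infty\big(A,\hat\kc_{k+1}\big)\ge\frac{(2k)^{-1/2}}{2k\,3^k\,n}
\qquad\text{and}\qquad
d_\infty\big(A,\kc_{k+1}^{\Pi_k}\big)\ge\frac{(2k)^{-1/2}}{3k\,2^k\,n}.
$$
\end{proposition}

\begin{proof}
On $(0,1]$ let $\sigma(x)=(-1)^{\lceil2x\rceil}$ and
$\rho(x)=(-1)^{\lceil nx\rceil}$. Since $4$ divides $n$, these are independent
symmetric signs under Lebesgue measure. With $m=\lceil k/2\rceil$ define on
$(0,1]^{k+1}$
$$
Q=\prod_{i=1}^{k+1}\sigma(x_i),\qquad Z=\prod_{i=1}^k\rho(x_i),\qquad
L=(2m-k)+\sum_{i=1}^k\rho(x_i).
$$
If exactly $j$ of the $\rho(x_i)$, $i\le k$, are negative, then $L=2(m-j)$. The
second forward difference of $j\mapsto2|m-j|$ is $4$ at $j=m-1$ and $0$ elsewhere.
Thus
$$
\gamma:=\int Z|L|\,d\bx=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\,2|m-j|
=(-1)^{m-1}\,2^{-(k-2)}\binom{k-2}{m-1}.
$$
The last binomial coefficient is central, so $|\gamma|\ge(2k)^{-1/2}$. Let $A$
have the density
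$$\big(1+\sgn(\gamma)Z\big)\big(1+Q\sgn L\big).$$
Integrating over any one variable removes the terms containing $Q$. Hence
$A^{-j}=\Pi_k$ for $j\le k$, so $A$ is a copula, and $A^{[k]}$ has density
$1+\sgn(\gamma)Z$. From $|\int_0^u\rho|\le1/n$ we get
$d_\infty(A^{[k]},\Pi_k)\le n^{-k}$.

We have $\int QL\,d\mu_A=\int|L|\,d\bx+|\gamma|$. For $B\in\hat\kc_{k+1}$, on the
other hand, $\int QL\,d\mu_B\le\int|L|\,d\mu_B=\int|L|\,d\bx$. Therefore
\begin{equation}\label{eq:gap}
\int QL\,d(\mu_A-\mu_B)\ge(2k)^{-1/2}.
\end{equation}
The function $\sigma$ has one jump and $\rho\sigma$ has $n-2$ jumps. Each of the
two is a linear combination of indicators $\one_{(0,t]}$, with coefficient $\pm2$
at every jump $t$ and $\pm1$ at $t=1$. Multiplying out, the left side of
\eqref{eq:gap} becomes a finite sum $\sum_\bu c(\bu)(A-B)(\bu)$ with
$$\sum_\bu|c(\bu)|\le k\,3^k(2n-3)+3^{k+1}\le2k\,3^kn.$$
This gives the first bound. If $B\in\kc_{k+1}^{\Pi_k}$, then $A-B$ vanishes at all
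points with $u_j=1$ for some $j\le k$. The remaining points have total weight at
most $3k\,2^{k-1}(2n-4)+3\cdot2^k\le3k\,2^kn$, which gives the second bound.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\fS$ be admissible, of rank $k$ and with $N$ members. For
$0<\varepsilon\le1$,
$$
\tfrac1{15}\,k^{-3/2}\,3^{-k}\,\varepsilon^{1/k}\ \le\ \omega_\fS(\varepsilon)
\ \le\ 100\,d\,(N\varepsilon)^{1/k}.
$$
\end{theorem}

\begin{proof}
Let $n=\lfloor(2N\varepsilon)^{-1/k}/6\rfloor$. If $n=0$, the asserted upper bound
exceeds $1$. Otherwise \eqref{eq:small} holds and $1/n\le17(N\varepsilon)^{1/k}$.
Lemmas~\ref{lem:smooth} and~\ref{lem:correct} then give
$\omega_\fS(\varepsilon)\le(5d+1)/n\le100d(N\varepsilon)^{1/k}$.

For the lower bound we may assume $[k]\in\fS$. Let $n$ be the least multiple of
$4$ with $n\ge\varepsilon^{-1/k}$, so that $n\le5\varepsilon^{-1/k}$. Append
$d-k-1$ independent coordinates to the copula of Proposition~\ref{prop:lower}.
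Every member of $\fS$ other than $[k]$ omits some $j\le k$, so the resulting
copula has $\delta_\fS\le\varepsilon$. For $B\in\kc_d^\fS$ the marginal
$B^{[k+1]}$ lies in $\hat\kc_{k+1}$, and the first bound of the proposition
applies.
\end{proof}

For $\ku$ we can also identify the exponential dependence on $d$. The following
lemma comes from applying the rectangle and geometric mean arguments of
\cite{KST} to a slab instead of the whole cube.

\begin{lemma}\label{lem:lip}
If $A\in\kc_d$ and $\delta(A)\le\varepsilon$, then for all $\bu,\bv\in[0,1]^d$
$$
\big|(A-\Pi_d)(\bv)-(A-\Pi_d)(\bu)\big|\le2^{1-d}\sum_{i=1}^d|v_i-u_i|
+d\,2^d\varepsilon.
$$
\end{lemma}

\begin{proof}
Suppose first that $\bu$ and $\bv$ differ in one coordinate only, say $u_d<v_d$,
and put $\Delta=(A-\Pi_d)(\bv)-(A-\Pi_d)(\bu)$. For $J\subseteq[d-1]$ let $R_J$ be
the rectangle with sides $[u_j,1]$ for $j\in J$, $[0,u_j]$ for
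$j\in[d-1]\setminus J$, and $[u_d,v_d]$. Write its volume as $a_J(v_d-u_d)$. All
its vertices other than $\bu,\bv$ have a coordinate in $\{0,1\}$, and there
$|A-\Pi_d|\le\varepsilon$. Hence
$$0\le\mu_A(R_J)\le a_J(v_d-u_d)+(-1)^{|J|}\Delta+2^d\varepsilon.$$
Since $d-1\ge2$, the geometric mean of the $a_J$ over the sets $J$ of either
parity is $\prod_{j<d}\sqrt{u_j(1-u_j)}\le2^{1-d}$. So
$|\Delta|\le2^{1-d}(v_d-u_d)+2^d\varepsilon$. In general, change one coordinate at
a time.
\end{proof}

\begin{theorem}\label{thm:dinf}
For every $d\ge3$ and $0<\varepsilon\le24^{1-d}$,
$$
\tfrac1{11}\,d^{-3/2}\,2^{-d}\,\varepsilon^{1/(d-1)}\ \le\
\omega_{d_\infty}(\varepsilon)\ \le\ 528\,d\,2^{-d}\,\varepsilon^{1/(d-1)}.
$$
\end{theorem}

\begin{proof}
Put $k=d-1$. The lower bound follows from the second bound of
Proposition~\ref{prop:lower}, again with
$\varepsilon^{-1/k}\le n\le5\varepsilon^{-1/k}$.

For the upper bound let $n=\lfloor\varepsilon^{-1/k}/24\rfloor\ge1$. Then
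$\varepsilon\le(24n)^{-k}$ and $1/n\le48\,\varepsilon^{1/k}$. As
$2N\le2^{k+2}\le4^k$, condition \eqref{eq:small} holds. Given $A$ with
$\delta(A)\le\varepsilon$, take $A'$ from Lemma~\ref{lem:smooth} and $B\in\ku$
from Lemma~\ref{lem:correct}. Lemma~\ref{lem:smooth}(ii) and
Lemma~\ref{lem:lip} give $d_\infty(A,A')\le10d\,2^{-d}/n+d\,2^d\varepsilon$.
Therefore
$$
d_\infty(A,B)\le\frac{10d\,2^{-d}}n+\frac{d\,2^d}{(24n)^k}+\frac2{(3n)^k}
\le\Big(10d+\frac d9+\frac{16}9\Big)\frac{2^{-d}}n\le\frac{11d\,2^{-d}}n,
$$
and the assertion follows.
\end{proof}

\begin{remark}
For arbitrary overlapping marginals in place of uniform ones, no bound tending
to zero can depend on $d$ and $\varepsilon$ alone. Let $X_2$ be uniform and
$X_1=X_3=nX_2\bmod1$. The copula $C$ of this vector is determined by
$C^{\{1,2\}}$ and $C^{\{2,3\}}$. Both are within $1/n$ of the corresponding
marginals of $\Pi_3$, and yet $d_\infty(\Pi_3,C)\ge\frac14$.
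\end{remark}

We now pass to $D_1$. The lower bound comes from thickening the completely
dependent copula $X_d=X_1+\cdots+X_{d-1}\bmod1$ of \cite{KST} and letting its mass
oscillate across the resulting band.

\begin{proposition}\label{prop:lowerD1}
For all $d\ge3$ and $n\ge4$ there is $A\in\hat\kc_d$ with
$$
\max_{j<d}D_1(A^{-j},\Pi_{d-1})\le\frac3{n^2}\qquad\text{and}\qquad
D_1\big(A,\ku\big)\ge\frac1{92n}.
$$
\end{proposition}

\begin{proof}
For $(\bx,y)\in[0,1]^{d-1}\times[0,1]$ let $w=x_2+\cdots+x_{d-1}\bmod1$, and let
$r\in[-\frac12,\frac12)$ be congruent to $y-x_1-w$ modulo $1$. Under Lebesgue
measure $w,r,y$ are independent and uniform. Put $\chi(y)=\cos(2\pi ny)$ and
$$
f(\bx,y)=\frac n2\,\one_{\{|r|\le1/n\}}\big(1+\sgn(r)\cos(2\pi w)\chi(y)\big),
\qquad b=n\int_0^{1/n}\sin(2\pi t)\,dt\in\Big[\frac2n,\frac\pi n\Big].
$$
The integral of $f$ over $x_1$ is $1$. So is its integral over $y$, because $\chi$
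has mean zero on every interval of length $1/n$. Thus $f$ is the density of a
copula $A\in\hat\kc_d$ with $A^{-1}=\Pi_{d-1}$. For $2\le j\le d-1$, integration
over $x_j$ shows that $A^{-j}$ has density $1+b\sin(2\pi(y-x_1))\chi(y)$.
Integration by parts gives
$$\Big|\int_0^y\sin(2\pi(t-x_1))\chi(t)\,dt\Big|\le\frac5{2\pi n},$$
so $D_1(A^{-j},\Pi_{d-1})\le3/n^2$.

Consider the test function $\Psi(\bx,y)=s(\bx,y)\chi(y)$, where
$$
s(\bx,y)=\sin(2\pi(y-x_1))-\sin(2\pi w)=\sin(2\pi(w+r))-\sin(2\pi w).
$$
It is a sum of two functions of at most $d-1$ variables, each of mean zero. Hence
$\int\Psi\,d\mu_B=0$ for all $B\in\ku$. The average of $s\cos(2\pi w)$ over $w$ is
$\frac12\sin(2\pi r)$, and therefore $\int\Psi\,d\mu_A=b/4\ge1/(2n)$. If
$f(\bx,y)>0$, then $|s(\bx,y)|\le2\pi/n$, and for every $y'$ we get
\begin{align*}
|\Psi(\bx,y)-\Psi(\bx,y')|
&\le|s(\bx,y)|\,|\chi(y)-\chi(y')|+|s(\bx,y)-s(\bx,y')|\\
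&\le(4\pi^2+2\pi)|y-y'|\le46\,|y-y'|.
\end{align*}
By \eqref{eq:coupling}, $46\,D_1(A,B)\ge1/(2n)$.
\end{proof}

For the upper bound we will smooth the last coordinate and then correct the
marginals in total variation. This requires two auxiliary lemmas. For
$G:[n]^d\to\mathbb R$ let
$$
G_S=\lambda[G\,|\,\bx_S],\qquad
\hat G_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G_T,
$$
so that $G=\sum_S\hat G_S$ is the Hoeffding decomposition. We say that $G$ has
\emph{low order} if it is a sum of functions of at most $d-1$ variables, that is,
if $\hat G_{[d]}=0$. Let $\mathcal P_n$ be the set of probability measures on
$[n]^d$ with uniform $(d-1)$-marginals. For $d=3$ the next lemma is a discrete
form of the boundedness theorem in \cite[Theorem~2.27]{GKZ}.

\begin{lemma}\label{lem:tail}
For every $p>1$ there is $C=C(d,p)$ with the following property. If $G\ge0$ has
low order and $G\le1$ holds $\nu$-almost surely for some $\nu\in\mathcal P_n$,
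then $\lambda(G_S>t)\le Ct^{-p}$ for all $S\subsetneq[d]$ and $t>0$. If $d=3$,
then $G_S\le7$ for all such $S$.
\end{lemma}

\begin{proof}
Note that $G_\emptyset=\nu(G)\le1$. For $d=3$ we have
$G=\sum_{i<j}G_{\{i,j\}}-\sum_iG_{\{i\}}+G_\emptyset$. Conditioning gives
$1\ge\nu[G\,|\,x_i]\ge G_{\{i\}}-G_\emptyset$, so $G_{\{i\}}\le2$. Hence
$\sum_{i<j}G_{\{i,j\}}\le7$ on the support of $\nu$. Every pair $(x_i,x_j)$ extends
to a point of this support, which settles the case $d=3$. The general case takes
three steps.

\emph{Step 1: a consequence of the removal lemma.} For $m\ge1$ and
$\eta,L,\zeta>0$ there is $\delta>0$, independent of $n$, with the following
property. If $\psi=\sum_{R\subsetneq[m]}\psi_R(\bx_R)$ on $[n]^m$ and the
probability measure $\nu'$ has uniform $(m-1)$-marginals, then
\begin{equation}\label{eq:removal}
\lambda(\psi<-\eta)\le\delta\quad\Longrightarrow\quad
\nu'\big(\psi<-2\eta,\ \max_R|\psi_R|\le L\big)\le\zeta.
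\end{equation}
For $m=1$ this is trivial, since $\psi$ is constant. Otherwise partition $[-L,L]$
into intervals of length at most $2^{-m}\eta$. The event on the right is covered
by a bounded number of sets $\bigcap_R\{\psi_R\in I_R\}$, with $I_R$ from the
partition, each contained in $\{\psi<-\eta\}$. Every such set has the form
$\bigcap_jE_j$ of Theorem~\ref{thm:removal}, so it lies in
$\bigcup_j(E_j\setminus E_j')$. The sets $E_j\setminus E_j'$ have the same measure
under $\nu'$ as under $\lambda$, and this is as small as we wish if $\delta$ is
small.

\emph{Step 2: rescaling.} From now on $R,S,S',T$ denote proper subsets of $[d]$.
If the lemma fails, there is a sequence of triples $(n,G,\nu)$ along which
$$\Lambda:=\max_S\sup_{t>0}t^p\lambda(G_S>t)\to\infty.$$
Choose $M$ with $\max_SM^p\lambda(G_S>M)\ge\Lambda/2$. Then $M\to\infty$. With
$U=G/M$ and $\kappa=\Lambda M^{-p}$ we have
\begin{equation}\label{eq:peak}
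\lambda(U_S>t)\le\kappa t^{-p}\ \text{ for all }S,t,\qquad
\max_S\lambda(U_S>1)\ge\kappa/2.
\end{equation}
We will reach a contradiction by showing, by induction on $|R|$, that
\begin{equation}\label{eq:claim}
\lambda(U_R>t)=o(\kappa)\quad\text{for every fixed }t>0.
\end{equation}
For $R=\emptyset$ this holds because $U_\emptyset\le1/M$. We will use the functions
$$
\Phi_S=\sum_{S'\supseteq S}\hat U_{S'}
=\sum_{T\subseteq S}(-1)^{|S\setminus T|}U_{T\cup([d]\setminus S)}.
$$
The first expression together with $\nu\in\mathcal P_n$, and the second together
with $U\ge0$, give
\begin{equation}\label{eq:phi}
\nu[\Phi_S\,|\,\bx_S]=\hat U_S,\qquad
\lambda[\max(-\Phi_S,0)\,|\,\bx_S]\le\sum_{T\subsetneq S}U_T.
\end{equation}

\emph{Step 3: the induction step.} Fix $R\ne\emptyset$, $t>0$ and
$0<\eta<\min(t,1)$. Choose $\eta=\theta_{d-1}>\cdots>\theta_0>0$ in this order,
each sufficiently small in terms of $d,p$ and the previous ones. We may assume
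$1/M\le\theta_0$. Call $S$ \emph{heavy} at $\bx$ if $U_S(\bx)>\theta_{|S|}$, and
\emph{minimal} if it is heavy and no proper subset of it is. Both properties
depend only on $\bx_S$, and $\emptyset$ is never heavy. Below, $C$ denotes
constants depending only on $d$ and $p$. We discard three events.

(a) Some $U_S$ exceeds $\eta^{-1/p}$. By \eqref{eq:peak} this has
$\nu$-probability at most $2^d\eta\kappa$. Outside this event all $|\hat U_S|$ are
at most $L=2^d\eta^{-1/p}$.

(b) There are distinct minimal sets $S,S'$ with $S\cup S'\ne[d]$. For fixed
$S,S'$ this event has the same probability under $\nu$ and $\lambda$. The set
$T=S\cap S'$ is a proper subset of both. With $j=|T|$ we thus have
$U_S,U_{S'}>\theta_{j+1}$ and $\lambda[U_{S'}\,|\,\bx_S]=U_T\le\theta_j$ on the
event. By Markov's inequality and \eqref{eq:peak}, its probability is at most
$\kappa\,\theta_j\theta_{j+1}^{-p-1}\le\eta\kappa$.

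(c) Event (a) fails, and $\Phi_S<-2\eta$ for some minimal $S$. Fix $S$, let
$j=|S|$, and condition on a value $\bx_S$ for which $S$ is minimal. By
\eqref{eq:phi}, $\lambda(\Phi_S<-\eta\,|\,\bx_S)\le2^d\theta_{j-1}/\eta$. If
$\theta_{j-1}$ is small enough, \eqref{eq:removal} applies with $m=d-j$,
$\nu'=\nu(\,\cdot\,|\,\bx_S)$ and $\zeta=\eta\theta_j^p$. As $S$ is heavy with
probability at most $\kappa\theta_j^{-p}$, it contributes $\nu$-probability at most
$\eta\kappa$.

The union $\mathcal B$ of these events satisfies $\nu(\mathcal B)\le C\eta\kappa$.
Outside $\mathcal B$ every $S'$ contains at most one minimal set, and
$|\hat U_{S'}|\le2^d\eta$ if it contains none. Hence
$$\Big|U-\sum_{S\text{ minimal}}\Phi_S\Big|\le4^d\eta
\quad\text{outside }\mathcal B.$$
Every summand is at least $-2\eta$ there, and $U\le\eta$ holds $\nu$-almost
surely. So, $\nu$-almost surely outside $\mathcal B$, we have $\Phi_S\le C\eta$ for
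all minimal $S$.

Let $E=\{U_R>t,\ U_T\le\theta_0\text{ for all }T\subsetneq R\}$. By the induction
hypothesis, $\lambda(U_R>t)=\lambda(E)+o(\kappa)$. On $E$ the set $R$ is minimal
and $\hat U_R\ge t-2^d\eta$. By \eqref{eq:phi},
$$
(t-2^d\eta)\lambda(E)\le\nu(\one_E\Phi_R)
\le C\eta\,\lambda(E)+2^d\sum_T\nu(\one_{\mathcal B}U_T).
$$
With $a=\eta^{-1/p}$, \eqref{eq:peak} gives
$\nu(\one_{\mathcal B}U_T)\le a\,\nu(\mathcal B)+\kappa\int_a^\infty z^{-p}dz
\le C\eta^{1-1/p}\kappa$. For small $\eta$ it follows that
$$\limsup\frac{\lambda(U_R>t)}\kappa\le\frac{C\eta^{1-1/p}}{t-C\eta}.$$
Letting $\eta\to0$ proves \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $0<\alpha<1$, or let $d=3$ and $\alpha=1$. If $A\in\kc_d$, $0<\delta\le1$ and
$\tv(A^{-j},\Pi_{d-1})\le\delta$ for all $j\in[d]$, then there is $B\in\ku$ with
$\tv(A,B)\le C_{d,\alpha}\delta^\alpha$.
\end{lemma}

\begin{proof}
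Let $\mu$ be the measure on $[n]^d$ given by the $\mu_A$-masses of the cells. By
the minimax theorem there is $F:[n]^d\to[0,1]$ such that the total variation
distance from $\mu$ to $\mathcal P_n$ equals $\mu(F)-\nu(F)$, where $\nu$ maximizes
the integral of $F$ over $\mathcal P_n$. Linear programming duality gives
$G\ge F$ of low order with $\lambda(G)=\nu(F)$. Since $\nu(G)=\lambda(G)$, we have
$G=F\le1$ $\nu$-almost surely, and Lemma~\ref{lem:tail} applies.

Remove mass from $\mu$, for one $(d-1)$-marginal after the other, until none of
these marginals exceeds the uniform distribution. The resulting $\mu'\le\mu$ has
mass at least $1-d\delta$. For $S\subsetneq[d]$ its $S$-marginal has density
$1-w_S$ with $0\le w_S\le1$ and $\lambda(w_S)\le d\delta$. As
$G=\sum_{S\subsetneq[d]}\pm G_S$,
$$
\mu(F)-\nu(F)\le d\delta+\mu'(G)-\lambda(G)
\le d\delta+\sum_{S\subsetneq[d]}\lambda(G_Sw_S).
$$
For every $a>0$ we have
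$\lambda(G_Sw_S)\le ad\delta+\int_a^\infty\lambda(G_S>t)\,dt$. Take
$p=1/(1-\alpha)$ and $a=\delta^{-1/p}$ if $\alpha<1$, and $a=7$ if $\alpha=1$. This
shows that the $n$-checkerboard approximation of $A$ is within
$C_{d,\alpha}\delta^\alpha$ in total variation of some $B_n\in\ku$. Finally let
$n\to\infty$ along a subsequence for which $B_n$ converges in the compact set
$\ku$, and use that $\tv$ is lower semicontinuous under weak convergence.
\end{proof}

\begin{theorem}\label{thm:D1}
Let $d\ge3$ and $0<\beta<\frac12$, or let $d=3$ and $\beta=\frac12$. There is
$C_{d,\beta}$ such that, for $0<\varepsilon\le1$,
$$
\tfrac1{460}\sqrt\varepsilon\ \le\ \omega_{D_1}(\varepsilon)\ \le\
C_{d,\beta}\,\varepsilon^\beta .
$$
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lowerD1} with
$n=\lceil4/\sqrt\varepsilon\,\rceil\le5/\sqrt\varepsilon$.

For the upper bound let $(\mathbf X,Y)\sim A\in\hat\kc_d$ with
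$D_1(A^{-j},\Pi_{d-1})\le\varepsilon$ for $j<d$. Put $h=\sqrt\varepsilon$ and
$Y'=\tau(Y+hV)$, where $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ and $V$ is
uniform on $[-1,1]$ and independent of $(\mathbf X,Y)$. This reflected step
preserves the uniform distribution. So $(\mathbf X,Y')\sim A'$ for some
$A'\in\hat\kc_d$, and $D_1(A,A')\le h$ by \eqref{eq:coupling}.

For Borel $\psi:[0,1]\to[0,1]$ the function $y\mapsto\E\psi(\tau(y+hV))$ is
Lipschitz with constant $1/(2h)$. Apply this to the sections of the indicator of
a Borel set, and integrate by parts in $y$. We obtain
$$
\tv\big((A')^{-j},\Pi_{d-1}\big)\le\frac{D_1(A^{-j},\Pi_{d-1})}{2h}\le h
\qquad(j<d).
$$
Lemma~\ref{lem:tv} with $\alpha=2\beta$ and \eqref{eq:coupling} yield $B\in\ku$
with $D_1(A',B)\le C_{d,2\beta}\,\varepsilon^\beta$. Since
$h\le\varepsilon^\beta$, the triangle inequality finishes the proof.
\end{proof}

\begin{remark}
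The contrast between the two metrics found in \cite{KST} reappears in their
stability. For $d_\infty$ the radius $2^{-d}$ of $\ku$ returns as a prefactor, and
the exponent $1/(d-1)$ deteriorates with the dimension, because a marginal can
hide its defect by oscillating in all of its $d-1$ variables. For $D_1$ only
oscillation in the last variable is hidden. The exponent is $\frac12$ in every
dimension, and the lower bound does not decay with $d$. We have not determined
the exact polynomial factor in Theorem~\ref{thm:dinf}, nor whether
Theorem~\ref{thm:D1} holds with $\beta=\frac12$ when $d\ge4$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGM} N. Alon, O. Goldreich, and Y. Mansour, \emph{Almost $k$-wise
independence versus $k$-wise independence}, Inform. Process. Lett. \textbf{88}
(2003), 107--110.

\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich, and R. Peled, \emph{On $k$-wise
independent distributions and Boolean functions}, arXiv:1201.3261.

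\bibitem{Deh} P. Deheuvels, \emph{An asymptotic decomposition for multivariate
distribution-free tests of independence}, J. Multivariate Anal. \textbf{11}
(1981), 102--113.

\bibitem{DFT} N. P. Dietrich, J. Fern\'andez S\'anchez, and W. Trutschnig,
\emph{On $d$-stochastic measures with fractal support and uniform
$(d-1)$-marginals, and related results}, arXiv:2604.08505.

\bibitem{DuFT} F. Durante, J. Fern\'andez S\'anchez, and W. Trutschnig, \emph{On
families of copulas and quasi-copulas homeomorphic to the Hilbert cube and
related results}, arXiv:2610.35912.

\bibitem{DuSe} F. Durante and C. Sempi, \emph{Principles of copula theory}, CRC
Press, 2016.

\bibitem{GKZ} N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin, \emph{The
multistochastic Monge--Kantorovich problem}, arXiv:2008.07926.

\bibitem{GJT} F. Griessenberger, R. R. Junker, and W. Trutschnig, \emph{On a
multivariate copula-based dependence measure and its estimation}, Electron. J.
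Stat. \textbf{16} (2022), 2206--2251.

\bibitem{KST} D. Kokol Bukov\v{s}ek, N. Stopar, and W. Trutschnig, \emph{How far
are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total)
independence?}, arXiv:2608.18286.

\bibitem{MW} F. Mattesini and J. Wiesel, \emph{On the continuity of martingale
optimal transport in higher dimensions}, arXiv:2611.16429.

\bibitem{Mos} J. Moser, \emph{On the volume elements on a manifold}, Trans.
Amer. Math. Soc. \textbf{120} (1965), 286--294.

\bibitem{NeUb} R. B. Nelsen and M. \'Ubeda-Flores, \emph{How close are pairwise
and mutual independence?}, Statist. Probab. Lett. \textbf{82} (2012),
1823--1828.

\bibitem{OZ} R. O'Donnell and Y. Zhao, \emph{On closeness to $k$-wise
uniformity}, arXiv:1806.03569.

\bibitem{RX} R. Rubinfeld and N. Xie, \emph{Robust characterizations of $k$-wise
independence over product spaces and related testing results}, Random Structures
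Algorithms \textbf{43} (2013), 265--312.

\bibitem{Tao} T. Tao, \emph{A variant of the hypergraph removal lemma}, J.
Combin. Theory Ser. A \textbf{113} (2006), 1257--1280.

\bibitem{Tru} W. Trutschnig, \emph{On a strong metric on the space of copulas
and its induced dependence measure}, J. Math. Anal. Appl. \textbf{384} (2011),
690--705.

\end{thebibliography}

\end{document}
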